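# THE NUMBER OF ROUNDS NEEDED TO LEARN READ-ONCE THRESHOLD FORMULAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty, Hancock, Hellerstein and Karpinski gave a sequential membership query algorithm that identifies monotone read-once threshold formulas. We determine how far this task can be parallelized. Suppose the target has depth at most $d\ge2$ and uses some of $n$ variables, and the learner may ask $q$ queries per round, where $n^8\le q\le 2^n$. Then
$$\Theta\left(\min\left\{\left(\frac{nd^2}{\log q}\right)^{1/3},\ \frac{n}{\log q}\right\}\right)$$
rounds are necessary and sufficient for a randomized learner. Our algorithm never errs, runs in time polynomial in $q$, and meets the bound with high probability. The lower bound holds even when equivalence queries with arbitrary hypotheses are allowed. The same bounds hold for finding justifying assignments for all relevant variables.

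**Key words.** read-once threshold formulas, parallel learning, membership queries, justifying assignments, lower bounds

**Subject classifications.** 68Q32, 68Q17, 68W10

## 1. Introduction

A learner who can perform many experiments at once cares about how often it must wait for the results. In exact learning, this cost is the number of *rounds* of queries.

Bshouty *et al.* (1994) showed that monotone read-once formulas over Boolean threshold gates can be identified with $O(n^3)$ membership queries, extending a result of Angluin *et al.* (1993) for AND and OR gates. They also gave a transformation by which a learner for a projection closed monotone class can generate its own justifying assignments. Both procedures are sequential, since both rely on greedy searches that change one variable at a time. We ask how much of this waiting is unavoidable.

The answer, up to constant factors, is
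$$R(n,d,q)=\min\left\{(nd^2/\log q)^{1/3},\ n/\log q\right\},$$
where $d\ge 2$ bounds the depth of the target and $q$, with $n^8\le q\le2^n$, bounds the number of queries per round. The constants do not depend on $d$ or $q$. With a polynomial budget in this range, every fixed depth from two upward takes $\Theta((n/\log n)^{1/3})$ rounds. The cost grows as $d^{2/3}$ until it reaches $n/\log n$. We do not try to minimize the total number of queries.

Lower bounds were known at the two ends of this range. Karp *et al.* (1988) proved that finding a basis of a partition matroid takes $\Omega((n/\log n)^{1/3})$ rounds of polynomially many independence queries. Dependence in such a matroid is a read-once threshold formula of depth two. For unrestricted depth, Bshouty & Cleve (1992) proved an $\Omega(n/\log n)$ bound for monotone read-once formulas; see also Bshouty (1997). Our lower bound combines the staggered thresholds of the first construction with the alternation of the second.

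The main new result is the matching algorithm. The closest earlier work that we know is by Khanna *et al.* (2025), who find a basis of a partition matroid in $\tilde O(n^{1/3})$ rounds. They query prefixes of random orders, as Karp *et al.* did, and repeatedly peel off elements that are likely to cause the first dependence. We analyze a peeling procedure of this kind for *every* monotone function and obtain the exact logarithmic factor. We then use it to explore a formula of any depth, charging the rounds to newly discovered variables so that no variable is charged twice.

Section 3 presents the algorithm. Section 4 proves the lower bound and draws two consequences for transformations between learning models.

## 2. Basic Definitions

Let $V_n=\{X_1,\dots,X_n\}$. Logarithms are to base 2. The gate $Th^m_k$ outputs 1 when at least $k$ of its $m$ inputs are 1. A *monotone read-once threshold formula* is a tree of such gates whose leaves hold constants or distinct variables. Its *depth* is the largest number of gates on a path from the root to a leaf. Let $C(n,d)$ be the class of functions on $V_n$ computed by such formulas of depth at most $d$. A formula need not use every variable.

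A formula is *non-degenerate* if it has no constants, every gate has $m\ge2$ and $1\le k\le m$, no OR feeds an OR, and no AND feeds an AND. Every nonconstant member of $C(n,d)$ has a non-degenerate formula of depth at most $d$, obtained by removing constants and merging gates. We always refer to such a formula.

For an assignment $A$, we write $A_{X\leftarrow b}$ for the result of setting $X$ to $b$. The assignment $1_S$ is 1 exactly on $S$. We call $A$ *justifying* for $X$ in $f$ if $f(A_{X\leftarrow0})\ne f(A_{X\leftarrow1})$, and we call $X$ *relevant* if such an $A$ exists. Every variable of a non-degenerate formula is relevant. A *set of justifying assignments* lists each relevant variable with one justifying assignment.

A *projection* of $f$ is obtained by fixing some variables to constants. A membership query to a projection is a membership query to $f$, and a justifying assignment for a projection extends to one for $f$. The class $C(n,d)$ is closed under projections.

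The *chain* of an ordering of the variables consists of the assignments $1_S$, where $S$ runs over the prefixes of the ordering. A nonconstant monotone function changes value exactly once along a chain. The variable added at that step is the *pivot*, and the chain contains a justifying assignment for it.

**2.1. Identification in rounds.** A *membership query* asks for the value $f(A)$ of the target. An *equivalence query* proposes any Boolean function $H$. It is answered by "yes" if $H\equiv f$, and otherwise by an assignment, chosen by the oracle, on which they differ. In one *round* the learner submits at most $q$ queries and then receives all the answers. It *identifies* $f$ if it outputs a formula equivalent to $f$.

**2.2. Probabilistic facts.** Under the distribution $\mu_p$, each variable is independently 1 with probability $p$. For a monotone function $h$, let $F(p)$ be the probability that $h=1$, and let $I_X(p)$ be the probability that the assignment is justifying for $X$. We use the Margulis–Russo formula and the Poincaré inequality (see O'Donnell 2014, Chapter 8):
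$$F'(p)=\sum_X I_X(p),\qquad F(p)(1-F(p))\le p(1-p)F'(p).\tag{1}$$

If $h$ is nonconstant, then $F$ increases strictly from 0 to 1. The pivot of a uniformly random ordering is then $X$ with probability
$$\phi_X=\int_0^1 I_X(p)\,dp.\tag{2}$$
This is the formula of Owen (1972) for the Shapley value. It follows by ordering the variables by independent uniform times in $[0,1]$ and conditioning on the time of $X$.

Finally, suppose a fraction $\rho$ of a set is marked, and consider the number of marked elements in a uniformly random $s$-subset. Hoeffding (1963) showed that it is at least $(\rho+\delta)s$ with probability at most $e^{-2\delta^2s}$. The same bound holds for its being at most $(\rho-\delta)s$.

## 3. Learning Monotone Read-Once Threshold Formulas in Rounds

We begin with a simple property of justifying assignments and an outline. Two lemmas on arbitrary monotone functions then lead to the subroutines, the algorithm, and the upper bound.

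Throughout this section $n$ is sufficiently large, $n^8\le q\le 2^n$, and
$$L=\lfloor(\log q)/24\rfloor,\qquad \varepsilon=2^{-L},\qquad N=n^3/\varepsilon^3.$$
In particular $6\le L\le n$.

**3.1. Side subformulas.** Let $A$ be justifying for $X$ in a non-degenerate formula $f$. Let $G_1,G_2,\dots$ be the gates on the path from $X$ up to the root. The subformulas that feed $G_i$ and do not contain $X$ are the *sides* at *level* $i$. A side is a *0-side* or a *1-side* according to its value on $A$. The level of a variable other than $X$ is the level of its side.

LEMMA 3.1.

*(a) If $X=0$ and all 1-sides have value 1, then $f$ equals the OR of the 0-sides. If $X=1$ and all 0-sides have value 0, then $f$ equals the AND of the 1-sides.*

*(b) Suppose that one 0-side, at level $i$, has value 1, that one 1-side, at level $j$, has value 0, and that all other sides have their values on $A$. Then $f=1$ if $i>j$, $f=X$ if $i=j$, and $f=0$ if $i<j$.*

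PROOF. Since $A$ is justifying, a gate $Th^m_k$ on the path has exactly $k-1$ 1-sides. It copies its input from the path when $k-1$ of its sides have value 1. It outputs 1 when more do, and 0 when fewer do. Hence the highest gate whose count differs from $k-1$ determines $f$, and $f=X$ if there is no such gate. Both parts follow. □

**3.2. Outline of the algorithm.** The first subroutine, *Cover*, finds relevant variables which force a monotone function to 0 when they are all set to 0. It samples pivots, sets them to 0, and repeats. Each repetition uses up an interval of biases $p$, and a short interval can be used up only by finding many variables.

The second subroutine, *Justify*, applies *Cover* and its dual at every justifying assignment found so far. This exposes a variable in every side, and so reaches one level deeper into every unexplored part of the formula.

The main algorithm runs three batches of calls to *Justify* on projections of the target. One further round then determines the tree, by Lemma 3.1(b).

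**3.3. Two lemmas on windows.** Let $h$ be a nonconstant monotone function of at most $n$ variables. Define $\alpha(h)<\beta(h)$ by
$$F(\alpha(h))=\varepsilon,\qquad F(\beta(h))=1-2\varepsilon.$$
We call $[\alpha(h),\beta(h)]$ the *window* of $h$, and define its *width* as
$$\Delta(h)=\arcsin\sqrt{\beta(h)}-\arcsin\sqrt{\alpha(h)}.$$
A set $Q$ of variables is *heavy* for $h$ if $\sum_{X\notin Q}\phi_X\le\varepsilon^3/n$.

Fix a heavy set $Q$. For $a\in\{0,1\}^Q$, let $M_a(p)$ be the probability that $h=1$ when $Q$ is set to $a$ and the other variables are drawn from $\mu_p$. Put $J(p)=\sum_{X\notin Q}I_X(p)$. By (1) and (2),
$$F(p)=\sum_a\mu_p(a)M_a(p),\qquad J(p)=\sum_a\mu_p(a)M_a'(p),\qquad \int_0^1J(p)\,dp\le\frac{\varepsilon^3}{n}.\tag{3}$$

The first lemma says that setting a heavy set to 0 moves the window past its old position.

LEMMA 3.2. *Let $Q$ be heavy for $h$, and let $h'$ be obtained by setting $Q$ to 0. If $h'$ is nonconstant, then $\alpha(h')\ge\beta(h)$.*

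PROOF. Write $\beta=\beta(h)$, and define $\gamma$ by $F(\gamma)=1-\varepsilon$. Since $F'\le n$, we have $\gamma-\beta\ge\varepsilon/n$. By (3), some $p\in[\beta,\gamma]$ has $J(p)\le\varepsilon^2$.

Monotonicity gives $M_0(p)\le M_a(p)$ for all $a$. Applying the Poincaré inequality to each projection, we get
$$M_0(p)(1-F(p))\le\sum_a\mu_p(a)M_a(p)(1-M_a(p))\le J(p)\le\varepsilon^2.$$
Since $1-F(p)\ge\varepsilon$, it follows that $M_0(p)\le\varepsilon$. But $M_0(p)$ is the probability that $h'=1$ under $\mu_p$. Hence $\alpha(h')\ge p\ge\beta$. □

The second lemma says that a function with a narrow window has no small heavy set.

LEMMA 3.3. *If $Q$ is heavy for $h$ and $\Delta(h)\le1$, then $|Q|\,\Delta(h)^2\ge L/4$.*

PROOF. Write $\alpha,\beta,\Delta$ for the parameters of $h$. For $a\in\{0,1\}^Q$, put $\nu(a)=\min\{\mu_\alpha(a),\mu_\beta(a)\}$, and let $\|\nu\|=\sum_a\nu(a)$. Each function $p^j(1-p)^{|Q|-j}$ is unimodal, so $\nu(a)\le\mu_p(a)$ for all $p\in[\alpha,\beta]$.

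Let $G(p)=\sum_a\nu(a)M_a(p)$. The three statements in (3) give
$$G(\alpha)\le\varepsilon,\qquad \|\nu\|-G(\beta)\le 1-F(\beta)=2\varepsilon,\qquad G(\beta)-G(\alpha)\le\int_\alpha^\beta J(p)\,dp\le\varepsilon.$$
Adding them yields $\|\nu\|\le4\varepsilon$.

On the other hand,
$$\sum_a\sqrt{\mu_\alpha(a)\mu_\beta(a)}=\left(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\right)^{|Q|}=(\cos\Delta)^{|Q|}.$$
Write each product $\mu_\alpha(a)\mu_\beta(a)$ as the minimum times the maximum. The maxima sum to at most 2, so the Cauchy–Schwarz inequality gives
$$(\cos\Delta)^{2|Q|}\le2\|\nu\|\le 8\varepsilon\le2^{-L/2}.$$
For $0\le\Delta\le1$ we have $\cos\Delta\ge1-\Delta^2/2\ge2^{-\Delta^2}$. Therefore $2|Q|\Delta^2\ge L/2$. □

**3.4. The subroutine *Cover*.** The input is a monotone function $h$ that is 0 on the all-zero assignment.

*Cover*$(h)$

1. Set $T:=\emptyset$.
2. Let $h'$ be $h$ with $T$ set to 0. In one round, query the chains of $N$ independent uniformly random orderings of the remaining variables.
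3. If $h'$ is 0 on the all-one assignment, return $T$ and the recorded assignments.
4. Let $Q$ be the set of pivots found. Record a justifying assignment for each, set $T:=T\cup Q$, and go to step 2.

The procedure halts, and setting the returned set $T$ to 0 forces $h$ to 0.

We say that an iteration *fails* if it reaches step 4 and $Q$ is not heavy for $h'$. In that case all $N$ pivots avoid some set of $\phi$-measure greater than $\varepsilon^3/n$. Whatever happened earlier, this has probability at most
$$2^ne^{-N\varepsilon^3/n}=2^ne^{-n^2}.$$

LEMMA 3.4. *If no iteration fails and Cover returns $T$, then it uses at most $2+3(|T|/L)^{1/3}$ rounds.*

PROOF. Let $h_1,\dots,h_r$ be the functions that reach step 4. Let $Q_1,\dots,Q_r$ be their sets of pivots, which partition $T$, and let $\Delta_1,\dots,\Delta_r$ be their widths. The procedure uses $r+1$ rounds.

By Lemma 3.2 the windows have disjoint interiors, so $\sum_t\Delta_t\le\pi/2$. In particular, at most one width exceeds 1. Lemma 3.3 and Hölder's inequality give
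$$(r-1)(L/4)^{1/3}\le\sum_t|Q_t|^{1/3}\Delta_t^{2/3}\le|T|^{1/3}(\pi/2)^{2/3}.$$
Thus $r-1\le(\pi^2|T|/L)^{1/3}\le3(|T|/L)^{1/3}$. □

Exchanging 0 and 1 gives a procedure *DualCover* with the same bounds. Its input is 1 on the all-one assignment, and setting the returned set to 1 forces the value 1.

**3.5. The subroutine *Justify*.** This procedure finds a set of justifying assignments for $h\in C(n,d)$. It maintains a set $K$ of variables and a justifying assignment $A^X$ for each $X\in K$. A stored assignment is never changed.

Step 2(b) is a parallel form of steps 2(b) and 2(c) of the transformation ToMM of Bshouty *et al.* (1994). Its purpose is to make each stored assignment justifying whatever the values of the undiscovered variables.

*Justify*$(h)$

1. Query one chain. If $h$ is constant, return the empty set. Otherwise let $K$ consist of the pivot, and store its justifying assignment.
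2. Repeat the following *phase* until a phase adds no variable.

   (a) For each $X\in K$ and $b\in\{0,1\}$, draw $N$ independent assignments that agree with $A^X_{X\leftarrow b}$ on $K$ and are uniform elsewhere. In one round, query them and all assignments that differ from one of them in one variable. Record each variable outside $K$ for which a drawn assignment is justifying.

   (b) For all $X\in K$, make the following two calls, all in parallel.
   - Run *Cover* on the projection whose free variables are the zeros of $A^X$ outside $K$, the rest being fixed as in $A^X_{X\leftarrow0}$.
   - Run *DualCover* on the projection whose free variables are the ones of $A^X$ outside $K$, the rest being fixed as in $A^X_{X\leftarrow1}$.

   (c) Add to $K$ every variable recorded in (a) or returned in (b). For each, store one of the justifying assignments found there.
3. Return $K$ and the stored assignments.

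Let $K_j$ be the value of $K$ at the start of phase $j$, so that $K_{j+1}$ is its value at the end.

LEMMA 3.5. *If $X\in K_j$, then fixing $K_{j+1}-\{X\}$ as in $A^X$ reduces $h$ to the function $X$. Moreover, Justify always returns all relevant variables and executes at most $d+1$ phases.*

PROOF. Let $T$ be returned by the call to *Cover* for $X$ in phase $j$. Then $h$ is 0 on the assignment that agrees with $A^X_{X\leftarrow0}$ on $K_j\cup T$ and is 1 elsewhere. By monotonicity, $h$ is 0 on every assignment that agrees with $A^X_{X\leftarrow0}$ on $K_{j+1}$. The dual argument handles $X=1$, which proves the first statement.

It follows that every side of $X$ contains a variable of $K_{j+1}$. Indeed, suppose a 0-side contained none. Setting all its variables to 1 in $A^X_{X\leftarrow0}$ would give $h=1$ by Lemma 3.1(a), contrary to the first statement. The case of a 1-side is dual.

Now let $Y\notin K_j$ be relevant. Let $v$ be the lowest ancestor of $Y$ whose subformula contains some $X\in K_j$. The child of $v$ that contains $Y$ is a side of $X$, so it contains a variable of $K_{j+1}$. Thus phase $j$ adds a variable, and the procedure does not stop.

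This also shows that the lowest node on the path to $Y$ whose subformula meets $K$ moves down in every phase. Hence $Y\in K$ after at most $d$ phases. □

For deep formulas we need a second bound on the number of phases. In step 2(a), call a variable outside $K$ *exposed* if, for some pair $(X,b)$, a drawn assignment is justifying for it with probability at least $2^{-L}$. The step *fails* if it misses an exposed variable. Whatever happened earlier, this has probability at most $ne^{-N\varepsilon}\le ne^{-n^2}$.

LEMMA 3.6. *If no execution of step 2(a) fails, then Justify executes at most $3n/L+2$ phases.*

PROOF. We first claim that every assignment stored in phase $j$ or later agrees on $K_j$ with $A^X_{X\leftarrow b}$ for some $X\in K_j$ and some $b$. An assignment stored in phase $i\ge j$ agrees on $K_i$ with some $A^Y_{Y\leftarrow c}$, where $Y\in K_i$. If $Y\in K_j$, the claim holds. Otherwise $A^Y$ was stored in one of the phases $j,\dots,i-1$, and changing $Y$ does not affect $K_j$. The claim follows by induction on $i$.

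Suppose that phases $j$, $j+1$ and $j+2$ are all executed and together add at most $L$ variables. Phase $j+1$ is not the last, so it adds some variable $Y$. By Lemma 3.5, every assignment that agrees with $A^Y$ on $K_{j+3}$ is justifying for $Y$. Since $|K_{j+3}-K_j|\le L$, the claim shows that $Y$ was exposed in phase $j$. It was therefore added in phase $j$, a contradiction.

Hence any three consecutive phases add more than $L$ variables. □

LEMMA 3.7. *If nothing fails, then Justify uses $O(R(n,d,q))$ rounds.*

PROOF. Suppose there are $D$ phases and phase $j$ adds $m_j$ variables. Every set returned in step 2(b) of that phase has size at most $m_j$. By Lemma 3.4, the phase takes at most $3+3(m_j/L)^{1/3}$ rounds. Since $\sum_jm_j\le n$, concavity bounds the total by
$$1+3D+3D^{2/3}(n/L)^{1/3}.$$
Lemmas 3.5 and 3.6 give $D=O(\min\{d,n/L\})$. The total is therefore $O(\min\{d,n/L\}^{2/3}(n/L)^{1/3})$, which is $O(R(n,d,q))$. □

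**3.6. The algorithm.** The calls within each step are made in parallel.

*RoundLearn*$(f)$

1. Run *Justify*$(f)$, obtaining the relevant variables and assignments $A^X$. If $f$ is constant, output it.
2. For each relevant $X$, use *Justify* to find two sets:
   - the relevant variables $S_X$ of the projection that sets $X$ to 1 and the other zeros of $A^X$ to 0;
   - the relevant variables $T_X$ of the projection that sets $X$ to 0 and the other ones of $A^X$ to 1.
3. For each relevant $X$, run *Justify* on two more projections.
   - Set $S_X$ to 1 and $X$ to 0. Call the relevant set $Z_X$ and the justifying assignments $B^{X,Y}$, for $Y\in Z_X$.
   - Set $T_X$ to 0 and $X$ to 1. Call the relevant set $O_X$ and the justifying assignments $C^{X,W}$, for $W\in O_X$.
4. For all relevant $X$, all $Y\in Z_X$, all $W\in O_X$ and both values of $X$, query the assignment that agrees with $B^{X,Y}_{Y\leftarrow1}$ on $Z_X$ and with $C^{X,W}_{W\leftarrow0}$ on $O_X$. Irrelevant variables are set to 0.
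5. Output the formula constructed in the next lemma.

LEMMA 3.8. *The sets $Z_X$ and $O_X$ consist of the variables of the 0-sides and of the 1-sides of $X$, respectively. A formula for $f$ can be computed in polynomial time from the results of steps 1–4.*

PROOF. Fix $X$. In the projection that defines $S_X$, all 0-sides are identically 0 by monotonicity. By Lemma 3.1(a), this projection is the AND of the projected 1-sides. Thus $S_X$ contains only variables of 1-sides.

The projection is 1 when all its free variables are 1, and hence also when only its relevant variables are 1. Setting $S_X$ to 1 therefore forces every 1-side to 1 and leaves the 0-sides untouched.

It follows that the first projection in step 3 is exactly the OR of the 0-sides. So $Z_X$ is their set of variables, and $B^{X,Y}_{Y\leftarrow1}$ gives value 1 to the side containing $Y$ and to no other 0-side. Dually, $O_X$ is the set of variables of the 1-sides, and $C^{X,W}_{W\leftarrow0}$ gives value 0 to the side containing $W$ and to no other 1-side.

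By Lemma 3.1(b), step 4 tells us whether the level of $Y$ is greater than, equal to, or less than the level of $W$.

We can also compare two variables $Y,Y'\in Z_X$. We claim that $\mathrm{level}(Y)<\mathrm{level}(Y')$ if and only if some $W\in O_X$ satisfies
$$\mathrm{level}(Y)\le\mathrm{level}(W)\le\mathrm{level}(Y'),$$
with at least one inequality strict. The condition is clearly sufficient. For necessity, let $i=\mathrm{level}(Y)$. The gates $G_i$ and $G_{i+1}$ are not both ORs, so one of them has a 1-side, and any variable of that side serves as $W$. Two variables of $O_X$ are compared dually.

Every level contains a variable, so we now know all levels. This gives the set of variables below each ancestor of $X$. As $X$ varies we obtain the variable sets of all gates, and inclusion among these sets determines the tree. Finally, if $X$ lies below a gate, the threshold of that gate is one more than the number of its children whose variables lie in $O_X$. □

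**3.7. Correctness and complexity.**

THEOREM 3.9. *Let $n$ be sufficiently large and let $n^8\le q\le2^n$. Given $n$ and $q$, RoundLearn identifies every $f\in C(n,d)$ without error. It asks at most $q$ membership queries per round and runs in time polynomial in $q$. With probability at least $1-2^{-n^2}$, it uses $O(R(n,d,q))$ rounds.*

PROOF. Correctness follows from Lemmas 3.5 and 3.8, which do not depend on the random choices.

At most $2n$ copies of *Justify* run at once, and each asks at most $2nN(n+1)$ queries per round. A round therefore contains at most
$$8n^6\,2^{3L}\le8q^{3/4}q^{1/8}\le q$$
queries.

There are $O(n)$ calls to *Justify*, each with $O(n)$ phases. A phase makes $O(n)$ calls to *Cover* or *DualCover*, each with $O(n)$ iterations. This gives the time bound. It also shows that the probability of any failure is $O(n^4)2^ne^{-n^2}\le2^{-n^2}$.

If nothing fails, each of steps 1–3 takes $O(R(n,d,q))$ rounds by Lemma 3.7, and step 4 takes one. □

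There are only $2^{O(n\log n)}$ targets. Hence, for each $n$ and $q$, one fixed sequence of random choices works for all of them, and a nonuniform deterministic learner attains the same bound.

COROLLARY 3.10. *For $n$ and $q$ as in Theorem 3.9, a partition matroid on $n$ elements can be identified, and a basis found, in $O((n/\log q)^{1/3})$ rounds of $q$ independence queries with high probability.*

PROOF. A set is dependent exactly when it exceeds the capacity of some part. This condition is an OR of threshold functions on disjoint variables, so it belongs to $C(n,2)$. Once it is known, a basis can be computed without queries. □

## 4. Lower Bounds

**4.1. A hard family.** Let $n\le q\le2^n$ and $\lambda=\lceil\log q\rceil$. Let $D$ and $r$ be positive integers with
$$128Dr^3\lambda\le n.\tag{4}$$
Put $\ell=Dr$ and $s=32r^2\lambda$. Choose disjoint *blocks* $B_0,\dots,B_\ell\subseteq V_n$, each of size $s$, uniformly at random. By (4), they cover at most half of the variables.

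Let $z(0),\dots,z(\ell)$ be the sequence that climbs from 0 to $r$ in unit steps, descends to 0, climbs again, and so on. It consists of $D$ monotone *runs*. Let $g_t$ be the threshold function on $B_t$ with threshold
$$k_t=s\left(\frac14+\frac{z(t)}{2r}\right).$$
This is an integer between $s/4$ and $3s/4$. Define $f_\ell=g_\ell$, and for $t<\ell$ define
$$f_t=\begin{cases}g_t\vee f_{t+1}&\text{if }z(t+1)>z(t),\\ g_t\wedge f_{t+1}&\text{if }z(t+1)<z(t).\end{cases}$$
The target is $f=f_0$. The connectives of one run merge into a single gate, so $f\in C(n,D+1)$.

Let $W_t=V_n-(B_0\cup\dots\cup B_{t-1})$, and note that $|W_t|\ge2s$. Given $B_0,\dots,B_{t-1}$, each remaining block is a uniformly random $s$-subset of $W_t$.

**4.2. One block per round.** Let $f^{(t)}$ be obtained from $f$ by replacing $f_t$ with $g_t$. It is determined by $B_0,\dots,B_t$.

LEMMA 4.1. *Fix $t<\ell$, the blocks $B_0,\dots,B_{t-1}$, and an assignment $A$. Then $f(A)\ne f^{(t)}(A)$ with probability at most $rq^{-4}$.*

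PROOF. Let $\rho$ be the fraction of $W_t$ that $A$ sets to 1. By Hoeffding's bound, the fraction of ones in a given remaining block deviates from $\rho$ by at least $1/(4r)$ in a given direction with probability at most $e^{-s/(8r^2)}\le q^{-4}$.

Let $u$ be the last index of the run containing the step from $t$ to $t+1$, so that $u-t\le r$. It suffices to show that $f_t(A)=g_t(A)$ except with probability $rq^{-4}$.

- **Case 1: the run climbs.** Put $c=k_t/s+1/(4r)$. If $\rho\ge c$, then $g_t(A)=1$ except with probability $q^{-4}$, and this gives $f_t(A)=1$.

  If $\rho<c$, then $k_j/s>\rho+1/(4r)$ for $t<j\le u$. Except with probability $rq^{-4}$, all these $g_j(A)$ are 0. Since $f_u$ is either $g_u$ or $g_u\wedge f_{u+1}$, we get $f_u(A)=0$. Hence $f_{t+1}(A)=0$ and $f_t(A)=g_t(A)$.

- **Case 2: the run descends.** Put $c=k_t/s-1/(4r)$. If $\rho\le c$, then $g_t(A)=f_t(A)=0$ except with probability $q^{-4}$.

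  If $\rho>c$, then $g_j(A)=1$ for all $t<j\le u$, except with probability $rq^{-4}$. Since $f_u$ is either $g_u$ or $g_u\vee f_{u+1}$, we get $f_u(A)=1$. Hence $f_{t+1}(A)=1$ and $f_t(A)=g_t(A)$. □

To answer equivalence queries we need counterexamples that reveal nothing about later blocks. Fix $t<\ell$. Put $\kappa=k_t$ if $f_t$ is an OR, and $\kappa=s-k_t+1$ if it is an AND. For a $\kappa$-subset $E$ of $W_t$, define an assignment $A_E$ as follows.

- Each block $B_j$ with $j<t$ is set to 0 if $f_j$ is an OR, and to 1 if it is an AND. This makes $f=f_t$.
- Within $W_t$, the set $E$ is the set of ones if $f_t$ is an OR, and the set of zeros if it is an AND.

We call $A_E$ a *test for $B_t$* if $|E-B_t|\le1$. All thresholds lie between 2 and $s-1$. On a test, therefore, all later $g_j$ are 0 in the OR case and 1 in the AND case. Thus $f(A_E)=g_t(A_E)$. This takes one value when $E\subseteq B_t$ and the opposite value when $|E-B_t|=1$.

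LEMMA 4.2. *Fix $t<\ell$, the blocks $B_0,\dots,B_{t-1}$, and a Boolean function $H$. The probability that $H$ agrees with $f$ on all tests for $B_t$ is at most $q^{-4}$.*

PROOF. Call a possible value of $B_t$ *safe* if this agreement holds. Suppose distinct safe sets $B$ and $B'$ share $\kappa-1$ variables. Add one variable of $B'-B$ to these variables to form $E$. Then $A_E$ is a test for both sets, and they require opposite values of $H(A_E)$, a contradiction. So each $(\kappa-1)$-set lies in at most one safe set.

Choose $B_t$ by first drawing $\kappa-1$ variables and then drawing the other $j=s-\kappa+1\ge s/4$. The second draw has at least $\binom{2j}{j}\ge2^j$ equally likely outcomes, and at most one is safe. The probability is at most $2^{-s/4}\le q^{-4}$. □

THEOREM 4.3. *There is a constant $c>0$ such that the following holds whenever $d\ge2$ and $2\le n\le q\le2^n$. Consider a randomized algorithm that uses at most $cR(n,d,q)$ rounds, each of at most $q$ membership or equivalence queries. For some $f\in C(n,d)$ and some valid equivalence oracle, it finds the set of relevant variables of $f$ with probability at most $1/2$. The same therefore holds for identifying $f$ and for finding a set of justifying assignments.*

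PROOF. Let $D$ and $r$ satisfy (4), and draw $f$ as above. The equivalence oracle scans the tests for $B_0$, then those for $B_1$, and so on, in a fixed order. It returns the first counterexample it meets, and gives any valid answer if it meets none.

Fix the random choices of an algorithm with $\ell$ rounds, numbered $0,\dots,\ell-1$. We compare its real run with a simulated run. In round $t$ of the simulation, membership queries are answered by $f^{(t)}$. Equivalence queries are answered by scanning only the tests for $B_0,\dots,B_t$, with a fixed default answer if there is no counterexample among them.

By induction, the queries in round $t$ of the simulation depend only on $B_0,\dots,B_{t-1}$. Lemmas 4.1 and 4.2 therefore apply to each of them. The probability that any simulated answer differs from the real oracle's answer is at most
$$\ell q\cdot rq^{-4}\le q^{-2},$$
since $\ell r\le n\le q$. Outside this event the two runs coincide.

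The simulated output depends only on $B_0,\dots,B_{\ell-1}$. Given these blocks, $B_\ell$ has at least $2^s$ equally likely values, and they give different sets of relevant variables. So the real run succeeds with probability at most $q^{-2}+2^{-s}<1/2$. By averaging, a randomized algorithm with $\ell$ rounds succeeds with probability less than $1/2$ on some fixed choice of blocks.

It remains to choose the parameters. Let $w=n/(128\lambda)$. If $w\ge1$, take
$$D=\min\{d-1,\lfloor w\rfloor\},\qquad r=\lfloor(w/D)^{1/3}\rfloor.$$
Then (4) holds and $f\in C(n,d)$. Since $D\ge\frac12\min\{d,w\}$,
$$\ell=Dr\ge\tfrac12D^{2/3}w^{1/3}=\Omega(R(n,d,q)).$$
If $w<1$, then $R(n,d,q)<256$. For $c\le1/256$ the algorithm asks no queries, and the statement is immediate. □

**4.3. Consequences for transformations.** Suppose a learner may request a set of justifying assignments for any projection of the target. In that model *RoundLearn* takes four rounds. The subroutine *Justify* transforms such a learner for $C(n,d)$ into one that uses only membership queries, at a cost of $O(R(n,d,q))$ rounds per batch of at most $2n$ requests. By Theorem 4.3, this cost is optimal for $d\ge2$ and $n^8\le q\le2^n$.

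Now consider the transformation MJ(U)→M(M) of Bshouty *et al.* (1994). Its input is a learner that uses membership queries and one set of justifying assignments. That learner identifies the unate version of a projection closed monotone class, in which variables may be negated. Its output is a membership query learner for the monotone class. No such transformation can come close to preserving the number of rounds.

COROLLARY 4.4. *There is a projection closed monotone class whose unate version can be identified from justifying assignments in two rounds of $O(n^3)$ membership queries, but which requires $\Omega((n/\log q)^{1/3})$ rounds of $q$ membership queries without them, for $n\le q\le2^n$.*

PROOF. Take the ORs of threshold functions on disjoint sets of variables, together with the constants. This class is projection closed and contains the hard family with $D=1$, which gives the lower bound.

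For the upper bound, first query all assignments within Hamming distance two of the given ones. This reveals which variables are negated, so we may assume that none is.

On $A^X_{X\leftarrow1}$, only the threshold function containing $X$ has value 1, and it meets its threshold exactly. The set $S_X$ of variables whose flip changes $f$ there consists of the ones of that threshold function. This set is known from the first round, and its size is the threshold.

If $|S_X|=1$, then $X$ is a disjunct by itself. Otherwise, a relevant variable $Y\notin S_X$ with $|S_Y|\ge2$ belongs to the same threshold function as $X$ if and only if $f(1_{(S_X-\{X\})\cup\{Y\}})=1$. The second round asks all these queries. □

## 5. Conclusions

For $d\ge2$ and $n^8\le q\le2^n$, we have determined up to a constant factor the number of rounds needed to identify monotone read-once threshold formulas. Equivalence queries do not change its order. Finding the relevant variables already takes as many rounds as finding the whole formula.

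Three questions remain. We do not know the trade-off for smaller $q$, where the total number of queries eventually becomes the bottleneck. Our deterministic learner is nonuniform, and we do not know a polynomial time uniform one with the same bound. Finally, the main algorithm needs justifying assignments for projections of the target. We do not know how many rounds are needed for the whole class $C(n,d)$ when a single set of justifying assignments is supplied in advance.
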